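\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Mund}{M^{\mathrm{und}}_\alpha}
\newcommand{\Mdir}{M^{\mathrm{dir}}_\alpha}

\title{The Competitive Ratio of Online Learning\\ with Hidden Feedback Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CHK16} showed that when feedback graphs are hidden from the learner, a small independence number $\alpha$ does not improve on the bandit regret rate against an adversary. We show that hiding the graphs also has a \emph{multiplicative} cost, and we determine it. For undirected graphs the optimal competitive ratio is exactly $\alpha$. With $K$ actions and $T$ rounds, the learner can keep her expected loss below $\alpha L^\star+\sqrt{2\alpha T\ln K}$, where $L^\star$ is the loss of the best action, and any smaller ratio requires an additive term of order $\min\{K,T\}$. For directed graphs no constant ratio is possible, even when $\alpha=1$: with many actions, the optimal loss is $\alpha L^\star\ln(T/(\alpha L^\star))$ to leading order. For strongly observable graphs that may lack self-loops, we show that the optimal ratio is $2-1/K$ and the minimax regret is $(1-1/K)T/3+o(T)$. The previous lower bound was $T/16$.
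\end{abstract}

\section{Introduction}

In online learning, a learner picks one of $K$ actions on each of $T$ rounds and pays the loss that the environment has assigned to it. Her total loss $\widehat L$ is compared with the total loss $L^\star$ of the best fixed action, and the expected difference is her regret. If she sees all losses after every round, she can guarantee regret $O(\sqrt{T\ln K})$ \citep{LW94,CL06}, so she can cope with exponentially many actions. If she sees only her own loss, the optimal regret is $\Theta(\min\{T,\sqrt{KT}\})$ \citep{ACFS02,AB09}, and learning fails once there are more actions than rounds.

The feedback graphs of \citet{MS11} interpolate between these cases. An edge $u\to v$ in the graph $G_t$ means that playing $u$ on round $t$ reveals the loss of $v$. If the graphs have independence numbers at most $\alpha$ and each is disclosed after its round, then regret $\widetilde O(\sqrt{\alpha T})$ is attainable \citep{ACGM13,KNVM14}. The dependence on $K$ is again logarithmic.

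\citet{CHK16} asked what remains when the graphs are not disclosed, so that the learner sees only what her own action reveals. For i.i.d.\ losses that are independent of the graphs, they recovered the $\widetilde O(\sqrt{\alpha T})$ rate. For adversarial losses they proved a lower bound of $\Omega(\sqrt{KT})$, using directed graphs with $\alpha\le 9$ and a horizon $T\ge K^2$.

This leaves open the case in which side observations are needed most. Suppose that a system chooses from a pool of configurations too large to try even once. Running one configuration also shows how some others would have done on the current input, but not what running those others would have shown. Can the system stay within one percent of the best configuration, or at least within a factor of a hundred? The known lower bound excludes neither, because its best action beats the others by a vanishing fraction. The known upper bounds promise neither.

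\subsection{Our contributions}

We study guarantees of the form $\E[\widehat L]\le cL^\star+R$. We call the ratio $c$ \emph{achievable} if such a guarantee holds with $R=o(T)$ whenever $\ln K=o(T)$. With full feedback the ratio $1$ is achievable, and with bandit feedback no ratio is.

First, for hidden undirected graphs, the smallest achievable ratio is exactly the independence number. For every $\alpha\ge2$ we construct an environment that makes the learner lose $\alpha$ times as much as the best action. A simple algorithm shows that no environment can do more.

Second, for hidden directed graphs, no ratio is achievable. If the best action has average loss $\lambda$, the learner can be forced to an average loss of $(1+o(1))\,\alpha\lambda\ln(1/\lambda)$ as $\lambda\to0$, and this is sharp, including the constant. The result holds even for $\alpha=1$, where every two actions are joined in at least one direction.

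Third, for $K\ge16T^2$ we find the minimax loss in both models up to universal constants, as a function of $\alpha$, $K$, $T$ and $L^\star$. For directed graphs and $\ln K\ll T\ll K$ we also find the minimax regret, which is $(1-\frac1{2\alpha}+o(1))T$.

Finally, we consider graphs that may lack self-loops. Here \citet{CHK16} proved a regret lower bound of $T/16$ with two actions. For every fixed $K$, we give the exact linear rate and the exact competitive ratio, for both strongly observable and observable graphs.

\subsection{Additional related work}

Positive results with undisclosed graphs have relied on statistical assumptions, such as random graphs \citep{KNV16,EFHC22} or realizable models of the losses and graphs \citep{ZZLM24}. We assume only a bound on the independence number.

Bounds in terms of $L^\star$ are known when the graph is available before the learner acts. \citet{LST18} obtain ratio $1+\epsilon$ for undirected graphs. For a fixed directed graph, \citet{ZZLM26}, improving on \citet{LLZ20}, obtain regret $\widetilde O(\sqrt{\alpha L^\star}+\alpha)$. Our lower bounds show that neither guarantee survives hiding the graphs. We know of no earlier study of the optimal ratio in the hidden model.

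Comparison with a multiple of $L^\star$ is familiar from problems with computational constraints \citep{KKL09}. \citet{Rus99} studies what can be guaranteed when the feedback does not identify the losses. A loss of order $\sqrt T$ in the presence of a perfect action, which we meet in Lemma~\ref{lem:zero}, also occurs in apple tasting \citep{HLL00}.

\section{Setup and Main Results}

Let $V=\{1,\dots,K\}$ with $K\ge2$. Before play, the environment fixes losses $\ell_1,\dots,\ell_T\in[0,1]^V$ and directed graphs $G_1,\dots,G_T$ on $V$. Until Section~\ref{sec:beyond}, every vertex has a self-loop. On round $t$ the learner chooses $v_t$, possibly at random. She then observes the pairs $(v,\ell_t(v))$ for which $v_t\to v$ in $G_t$, and nothing else. We write
\[
\widehat L=\sum_{t=1}^T\ell_t(v_t),\qquad L^\star=\min_{v\in V}\sum_{t=1}^T\ell_t(v),
\]
so that the regret is $\E[\widehat L]-L^\star$.

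A graph is \emph{undirected} if its edge relation is symmetric. Its \emph{independence number} is the largest size of a set in which no two distinct vertices are joined in either direction.

For an integer $L\ge0$, let $\Mdir(K,T,L)$ be the minimax value of $\E[\widehat L]$ when the environment must have $L^\star\le L$ and independence numbers at most $\alpha$. Define $\Mund(K,T,L)$ in the same way for undirected graphs. Both are nondecreasing in $L$. They are also nondecreasing in $T$, since the environment can append rounds with zero losses.

\subsection{Main results}

Our first theorem gives the competitive ratio for undirected graphs. The case $\alpha=1$ is full feedback, so we omit it.

\begin{theorem}\label{thm:und}
Let $\alpha\ge2$, and consider undirected graphs with independence numbers at most $\alpha$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} guarantees $\E[\widehat L]\le\alpha L^\star+\sqrt{2\alpha T\ln K}$.
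\item[(ii)] Let $0<\epsilon\le1$. If a learner guarantees $\E[\widehat L]\le(1-\epsilon)\alpha L^\star+R$, then
\[
R\ge\frac{\epsilon}{10}\min\bigl\{T,\lfloor\epsilon K/2\rfloor\bigr\}.
\]
\end{enumerate}
\end{theorem}

For directed graphs, the ratio grows as the best action gets better.

\begin{theorem}\label{thm:dir}
Let $\alpha\ge1$ and $1\le L\le T/(4\alpha)$. Put $h=\ln\frac{T}{\alpha L}$ and $\beta=1-\frac1{2\sqrt L}-\frac TK$. Then
\[
\Mdir(K,T,L)\le\alpha L\bigl(h+\tfrac32\bigr)+\sqrt{2\alpha(h+1)T\ln K},
\]
and
\[
\Mdir(K,T,L)\ge
\begin{cases}
\beta\,\alpha L\,(h-\frac12)&\text{if }\alpha\ge2,\\[2pt]
\beta\,L\,(h-2\ln h-2)&\text{if }\alpha=1\text{ and }h\ge6.
\end{cases}
\]
\end{theorem}

The next theorem also settles the additive term. When $L=0$, the terms containing $L$ are read as zero.

\begin{theorem}\label{thm:order}
Let $K\ge16T^2$ and $0\le L\le T/\alpha$. With universal constants,
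\begin{align*}
\Mund(K,T,L)&=\Theta\Bigl(\min\Bigl\{T,\ \alpha L+\sqrt{\alpha T\ln K}\Bigr\}\Bigr)&&(\alpha\ge2),\\
\Mdir(K,T,L)&=\Theta\Bigl(\min\Bigl\{T,\ \alpha L\ln\frac{eT}{\alpha L}+\sqrt{\alpha T\ln K}\Bigr\}\Bigr)&&(\alpha\ge1).
\end{align*}
\end{theorem}

The same tools give the leading constant of the ordinary regret.

\begin{theorem}\label{thm:regret}
For directed graphs with independence numbers at most $\alpha$, the minimax regret lies between
$(1-\frac1{2\alpha})T-T^2/K$ and $(1-\frac1{2\alpha})T+\sqrt{2T\ln K}$.
\end{theorem}

The results for graphs without self-loops are stated in Section~\ref{sec:beyond}.

\subsection{Discussion of the results}

Our lower bounds develop the idea of \citet{CHK16} of correlating the edges into the best action with its loss. In our main constructions, the best action errs rarely but in view of everyone, while the other actions err often but in view of few. These effects cancel exactly, so the learner finds out nothing about the best action until she plays it. The independent random edges of \citet{CHK16} cannot give a fixed ratio above $1$ with bounded $\alpha$. That would require an edge probability bounded away from $1$, and the independence number would then grow like $\ln K$.

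A multiplicative gap that is linear in $T$ requires $K=\Omega(T)$, because otherwise bandit algorithms have sublinear regret. Theorem~\ref{thm:und} holds for all $K$ and $T$, and it describes a sharp threshold. At ratio $\alpha$, the additive term depends logarithmically on $K$. At any fixed ratio in $(1,\alpha)$ it must be $\Omega(\min\{K,T\})$, which bandit algorithms already attain up to logarithmic factors \citep{AAGO06}.

For directed graphs, the ratio and the additive term can be traded against each other. For example, fix $\alpha$, let $K=T^2$, and ask for $R=T^{1/2+o(1)}$. The best possible ratio is then $(\frac12+o(1))\,\alpha\ln T$. The lower bound is Theorem~\ref{thm:dir} with $L=\lceil R\rceil$, and the upper bound is \eqref{eq:dir} below with $\gamma=T^{-1/2}$.

\section{Lower Bounds on the Competitive Ratio}\label{sec:lower}

We first reduce the lower bounds to the design of a single random round, and then give the designs. The environments are randomized but oblivious, so a lower bound on average implies one for a fixed sequence. Proofs omitted here are in Section~\ref{sec:proofs}.

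\subsection{Camouflaging the best action}

A \emph{scene} is a probability space of \emph{types}, with a loss $\ell(y)\in\{0,1\}$ for each type $y$ and a reflexive relation $\to$ on the types. We call the probability measure \emph{mass}, and we read $y\to y'$ as ``$y$ sees $y'$''. One distinguished type, $\star$, has mass zero. Types with loss $1$ are \emph{bad}, and the others are \emph{good}. A \emph{clique} is a set of types that all see each other. Edges that we do not mention are absent. The \emph{idle} scene is a single good clique containing $\star$.

A \emph{mixture} is a distribution over scenes. It defines an environment as follows. An action $v^\star$ is chosen uniformly before play. On each round, independently, a scene is drawn, $v^\star$ receives the type $\star$, and every other action receives an independent random type. Actions inherit their losses and edges from their types. Suppose that the types of each scene can be split into $\alpha$ classes, such that any two types in a class are joined in some direction. Then all the graphs have independence numbers at most $\alpha$. All our scenes have this form.

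The \emph{status} of $y'$ as seen from $y$ is $\ell(y')$ if $y\to y'$, and $\bot$ otherwise. Let $a=(a_0,a_1,a_\bot)$ be the law of the status of a random type as seen from $y$. Thus $a_0$ and $a_1$ are the good and bad masses that $y$ sees. The \emph{signature} of $y$ is
\[
\sigma=(\ell(y);\,a_0,\,a_1).
\]
Now draw a scene and a random type $y$ in it, and let $s^\star$ be the status of $\star$ as seen from $y$. Define
\[
\mu=\E[\ell(y)],\qquad \mu^\star=\E[\ell(\star)],\qquad
\kappa=\E\bigl[\KL\bigl(\mathrm{Law}(s^\star\mid\sigma)\,\big\|\,a\bigr)\bigr].
\]
The mixture is \emph{camouflaged} if $\kappa=0$, that is, if $s^\star$ has law $a$ given $\sigma$.

\begin{lemma}\label{lem:hit}
Let $\delta$ be the probability that a given learner ever plays $v^\star$. Then $\E[\widehat L]\ge(1-\delta)\mu T$ and $\E[L^\star]\le\mu^\star T$. For a camouflaged mixture, $\delta\le T/K$. For any mixture and $K>T$,
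\[
\delta\le\frac{\kappa T+\ln2}{\ln(K/T)}.
\]
\end{lemma}

To bound the minimax loss we need $L^\star\le L$ to hold surely, which costs little.

\begin{lemma}\label{lem:budget}
Let $1\le L\le T$ be an integer, and consider a camouflaged mixture with $\mu^\star\le L/T$. There is an environment with the same graphs in which $L^\star\le L$ always holds and every learner has
\[
\E[\widehat L]\ge\Bigl(1-\frac1{2\sqrt L}-\frac TK\Bigr)\mu T.
\]
\end{lemma}

It remains to find camouflaged mixtures in which $\mu/\mu^\star$ is large.

\subsection{Undirected graphs}

\begin{lemma}\label{lem:undmix}
For every $\alpha\ge2$ there is a camouflaged mixture of undirected scenes, each covered by $\alpha$ cliques, with $\mu=\alpha\mu^\star\ge1/5$.
\end{lemma}

\begin{proof}
Suppose first that $\alpha\ge3$, and let $\lambda=(\alpha-2)/(\alpha^2-2)$.
\begin{itemize}
\item With probability $\lambda$, there are $\alpha$ bad cliques of mass $1/\alpha$. The type $\star$ is bad and is joined to all types.
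\item Otherwise, there are $\alpha-2$ bad cliques of mass $1/\alpha$ and one good clique of mass $2/\alpha$. The type $\star$ is good. It belongs to the good clique with probability $2/\alpha$ and is isolated otherwise.
\end{itemize}
Here $\mu^\star=\lambda$ and $\mu=\lambda+(1-\lambda)(\alpha-2)/\alpha=\alpha\lambda\ge3/7$. A good type has signature $(0;2/\alpha,0)$. It sees a good $\star$ with probability $2/\alpha$ and never sees a bad one. A bad type has signature $(1;0,1/\alpha)$. It sees a bad $\star$ with conditional probability $\lambda/\mu=1/\alpha$ and never sees a good one. So the mixture is camouflaged.

When $\alpha=2$, there is no room to isolate $\star$ next to a good clique and a bad clique. We use the five scenes of Figure~\ref{fig:two} instead. The first four consist of a small clique of mass $1/3$ and a large clique of mass $2/3$. The fifth is a triangular prism: six types of mass $1/6$, forming two triangles joined by a perfect matching. Each type of the prism sees mass $2/3$, including itself.

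\begin{figure}[t]
\centering
\begin{tabular}{c|c|c|c|l}
scene&probability&losses (small, large)&$\ell(\star)$&$\star$ is joined to\\\hline
1&$2/17$&$(1,1)$&1&both cliques\\
2&$4/17$&$(1,0)$&0&the large clique\\
3&$1/17$&$(0,1)$&0&the small clique\\
4&$2/17$&$(0,0)$&0&the large clique\\
5&$8/17$&prism, all $0$&0&one triangle
\end{tabular}

\bigskip
\begin{tabular}{c|l|l}
signature&$y$ sees $\star$&$y$ does not see $\star$\\\hline
$(1;0,1/3)$&$2$ (scene 1)&$4$ (scene 2)\\
$(1;0,2/3)$&$4$ (scene 1)&$2$ (scene 3)\\
$(0;1/3,0)$&$1$ (scene 3)&$2$ (scene 4)\\
$(0;2/3,0)$&$8+4+12$ (scenes 2, 4, 5)&$12$ (scene 5)
\end{tabular}
\caption{The mixture for $\alpha=2$ (top), and the joint law of the signature and the visibility of $\star$, in units of $1/51$ (bottom).}
\label{fig:two}
\end{figure}

In all five scenes, a type that sees $\star$ has the same loss as $\star$. The lower table shows that, given its signature, a type sees $\star$ with probability equal to the mass it sees. So this mixture is camouflaged too, with $\mu^\star=2/17$ and $\mu=12/51=4/17$.
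\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:und}(ii)]
Use the mixture for $n=\min\{T,\lfloor\epsilon K/2\rfloor\}$ rounds, and zero losses afterwards. Averaging the assumed guarantee and applying Lemma~\ref{lem:hit} gives
\[
(1-n/K)\mu n\le(1-\epsilon)\alpha\mu^\star n+R.
\]
Since $\alpha\mu^\star=\mu\ge1/5$, we get $R\ge(\epsilon-n/K)\mu n\ge\epsilon n/10$.
\end{proof}

\subsection{Directed graphs}

In a directed scene we may let $\star$ see every type. Its incoming edges can then be chosen freely without increasing the independence number. Camouflage reduces to two inequalities, which are the usual bounds on a mean under selective observation \citep{Man89}.

\begin{lemma}\label{lem:thin}
Suppose that a mixture is specified except for the edges at $\star$, and that $q=\Pr[\ell(\star)=1\mid\sigma]$ satisfies
\begin{equation}\label{eq:thin}
a_1\le q\le1-a_0
\end{equation}
almost surely. Then the mixture can be completed to a camouflaged one in which $\star$ sees all types.
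\end{lemma}

\begin{proof}
Draw an independent uniform $\xi\in(0,1)$ together with the scene. If $\star$ is bad, let $y\to\star$ when $\xi q<a_1$. If $\star$ is good, let $y\to\star$ when $\xi(1-q)<a_0$. Here $q,a_0,a_1$ are evaluated at the signature of $y$, which these edges do not affect because $\star$ has mass zero. By \eqref{eq:thin}, $\Pr[s^\star=1\mid\sigma]=a_1$ and $\Pr[s^\star=0\mid\sigma]=a_0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:regret}]
Take $\alpha$ circles of bad types, each with uniform mass $1/\alpha$. Every type sees the closed half-circle ahead of it. Let $\star$ be bad with probability $1/(2\alpha)$. The only signature is $(1;0,1/(2\alpha))$, so Lemma~\ref{lem:thin} gives a camouflaged mixture with $\mu=1$ and $\mu^\star=1/(2\alpha)$. Now apply Lemma~\ref{lem:hit}.
\end{proof}

To obtain an unbounded ratio, we make each error of the best action visible from neighborhoods of many different sizes. For $0<\gamma\le x$, a \emph{chain of length $x$} is the interval $[0,x]$ with Lebesgue mass, in which $y\to y'$ if $y'\le\max\{y,\gamma\}$. The type $y$ sees mass $m=\max\{y,\gamma\}$ in its chain. Let $\nu_x$ be the image of Lebesgue measure under $y\mapsto m$. It has an atom of size $\gamma$ at $\gamma$ and density $1$ on $(\gamma,x]$, so
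\begin{equation}\label{eq:nu}
\int\frac{\nu_x(dm)}{m}=\ln\frac{ex}{\gamma},\qquad
\int\frac{\nu_x(dm)}{m^2}=\frac2\gamma-\frac1x.
\end{equation}
Each dyadic range of $m$ will contribute equally to the learner's loss, while the best action pays only once for all the ranges.

\begin{lemma}\label{lem:dirmix}
Let $\alpha\ge2$ and $0<\lambda\le1/(4\alpha)$. There is a camouflaged mixture with independence numbers at most $\alpha$, $\mu^\star=\lambda$ and $\mu=\alpha\lambda\ln\frac{e}{4\alpha\lambda}$.
\end{lemma}

\begin{proof}
Let $\gamma=4\lambda$ and $\nu=\alpha\nu_{1/\alpha}$. We use the following scenes.
\begin{itemize}
\item With weight $\lambda$: there are $\alpha$ bad chains of length $1/\alpha$, and $\star$ is bad.
\item For $m\in[\gamma,1/\alpha]$, with weight $\frac{\lambda(1-m)}{(\alpha-1)m^2}\,\nu(dm)$: there are $\alpha-1$ bad cliques of mass $m$, the remaining mass is a good clique, and $\star$ is good.
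\end{itemize}
By \eqref{eq:nu}, the total weight is at most
\[
\lambda+\frac{\lambda\alpha}{\alpha-1}\Bigl(\frac2\gamma-\alpha\Bigr)\le\frac{4\lambda}{\gamma}=1.
\]
The idle scene receives the remaining weight.

Good types have $a_1=q=0$. Bad types have signatures $(1;0,m)$, which occur with measure
\[
\lambda\,\nu(dm)+\frac{\lambda(1-m)}m\,\nu(dm)=\frac\lambda m\,\nu(dm).
\]
The first summand is the part on which $\star$ is bad, so $q=m=a_1$. Thus Lemma~\ref{lem:thin} applies. Integrating the last display with \eqref{eq:nu} gives $\mu$.
\end{proof}

For $\alpha=1$, every good type must be joined to every bad type. Edges from good to bad types expose the errors. Edges from bad to good types threaten to reveal the mass of the good types, and with it the scene. A suitable combination of the two avoids both problems, at a cost only in the second-order term.

\begin{lemma}\label{lem:one}
Let $\lambda=e^{-h}$ with $h\ge6$. There is a camouflaged mixture with independence number $1$, $\mu^\star\le\lambda$ and $\mu\ge\lambda(h-2\ln h-2)$.
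\end{lemma}

The lower bounds of Theorem~\ref{thm:dir} follow from Lemma~\ref{lem:budget}, applied to the mixtures of Lemmas~\ref{lem:dirmix} and~\ref{lem:one} with $\lambda=L/T$. For $\alpha\ge2$ we use $\ln(e/4)>-1/2$.

Finally, a mixture with a small positive $\kappa$ shows that the additive term is needed even when the best action never errs.

\begin{lemma}\label{lem:zero}
Let $K\ge16T^2$ and $k=\max\{\alpha-1,1\}$. Then $\Mdir(K,T,0)\ge\min\{T/8,\sqrt{kT\ln K}/16\}$. For $\alpha\ge2$, the same bound holds for $\Mund(K,T,0)$.
\end{lemma}

\section{An Algorithm with Optimal Ratio}\label{sec:alg}

The usual loss estimate divides by the probability of observing an action, which is unknown when the graph is hidden. Algorithm~\ref{alg} uses a known quantity instead: the weight of the actions that were seen to err together with the learner. Like conservative versions of weighted majority \citep{LW94}, it updates only after its own errors. A random threshold turns losses in $[0,1]$ into errors.

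\begin{algorithm}[ht]
\caption{}\label{alg}
\begin{algorithmic}
\STATE \textbf{input} rate $\eta>0$, function $\psi:(0,1]\to[0,\infty)$
\STATE \textbf{initialize} $w(v)=1$ for all $v\in V$
\FOR{$t=1,\dots,T$}
\STATE Let $p_t$ be the distribution proportional to $w$, and play $v_t\sim p_t$
\STATE Draw $\theta_t$ uniformly from $(0,1)$
\IF{$\ell_t(v_t)>\theta_t$}
\STATE Let $B_t$ be the set of observed actions whose loss exceeds $\theta_t$
\STATE Multiply $w(v)$ by $\exp\bigl(-\eta\,\psi(p_t(B_t))\bigr)$ for every $v\in B_t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the analysis, let $S_t=\{v:\ell_t(v)>\theta_t\}$. For $u\in S_t$, let $m_t(u)=p_t(\{v\in S_t:u\to v\})$, which is positive because of the self-loop at $u$. For a function $\phi$ of a variable $m$, write
\[
\langle\phi\rangle_t=\sum_{u\in S_t}p_t(u)\,\phi(m_t(u)).
\]
In this notation, $\E[\widehat L]=\E\sum_t\langle1\rangle_t$.

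\begin{lemma}\label{lem:hedge}
If $\langle\psi\rangle_t\le\Lambda$ always holds, then
\[
\E\sum_t\langle m\psi\rangle_t\le\Lambda L^\star+\frac{\ln K}\eta+\frac\eta2\,\E\sum_t\langle m\psi^2\rangle_t.
\]
\end{lemma}

\begin{proof}
The algorithm runs exponential weights on the vectors $z_t=\psi(p_t(B_t))\mathbf 1_{B_t}$, with $z_t=0$ when there is no update. For nonnegative vectors and every $v$, the standard analysis \citep{ACFS02,CL06} gives
\begin{equation}\label{eq:ew}
\sum_tp_t\cdot z_t\le\sum_tz_t(v)+\frac{\ln K}\eta+\frac\eta2\sum_tp_t\cdot z_t^2,
\end{equation}
where the square is taken coordinatewise. Condition on the past and on $\theta_t$. The expectations of $p_t\cdot z_t$ and $p_t\cdot z_t^2$ are then $\langle m\psi\rangle_t$ and $\langle m\psi^2\rangle_t$. The expectation of $z_t(v)$ is at most $\langle\psi\rangle_t\mathbf 1\{v\in S_t\}$. Averaging over $\theta_t$ gives $\E[z_t(v)]\le\Lambda\ell_t(v)$. Now take $v$ to be the best action.
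\end{proof}

The graphs enter through the next lemma. Part (a) is the weighted Caro--Wei inequality used by \citet{MS11}, and part (b) is a weighted form of Tur\'an's theorem. Part (c) is a variant of the logarithmic bounds of \citet{ACGM13} and \citet{KNVM14}, in a form that gives the sharp constant.

\begin{lemma}\label{lem:graph}
Suppose that $G_t$ has independence number at most $\alpha$.
\begin{enumerate}
\item[(a)] If $G_t$ is undirected, then $\langle1/m\rangle_t\le\alpha$.
\item[(b)] For every $U\subseteq S_t$, we have $\sum_{u\in U}p_t(u)m_t(u)\ge p_t(U)^2/(2\alpha)$.
\item[(c)] If $\phi:[0,1]\to[0,\infty)$ is continuous, convex and nonincreasing, then $\langle\phi\rangle_t\le\alpha\int_0^{1/\alpha}\phi(m)\,dm$.
\end{enumerate}
\end{lemma}

The three upper bounds come from three choices of $\psi$.

\begin{proof}[Proof of Theorem~\ref{thm:und}(i)]
Take $\psi(m)=1/m$, so that $m\psi=1$ and $m\psi^2=\psi$. Lemmas~\ref{lem:hedge} and~\ref{lem:graph}(a) give
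$\E[\widehat L]\le\alpha L^\star+(\ln K)/\eta+\eta\alpha T/2$. Set $\eta=\sqrt{2\ln K/(\alpha T)}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:dir}]
Let $0<\gamma\le1/\alpha$. Take $\psi(m)=1/m$ for $m\ge\gamma$, and the tangent line $\psi(m)=(2\gamma-m)/\gamma^2$ for $m<\gamma$. Both $\psi$ and $1-m\psi=(1-m/\gamma)_+^2$ satisfy the assumptions of Lemma~\ref{lem:graph}(c). Hence
\begin{equation}\label{eq:psi}
\langle\psi\rangle_t\le\Lambda:=\alpha\Bigl(\frac32+\ln\frac1{\alpha\gamma}\Bigr),\qquad
\langle1-m\psi\rangle_t\le\frac{\alpha\gamma}3.
\end{equation}
Since $m\psi^2\le\psi$, Lemma~\ref{lem:hedge} with $\eta=\sqrt{2\ln K/(\Lambda T)}$ gives, on every sequence,
\begin{equation}\label{eq:dir}
\E[\widehat L]\le\Lambda L^\star+\frac{\alpha\gamma T}3+\sqrt{2\Lambda T\ln K}.
\end{equation}
Choose $\gamma=3L/T$. Then the middle term is $\alpha L$, and $\Lambda=\alpha(h+\frac32-\ln3)\le\alpha(h+\frac12)$.
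\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:regret}]
Take $\psi=1$, $\Lambda=1$ and $\eta=\sqrt{2\ln K/T}$, and let $x_t=p_t(S_t)$. Lemmas~\ref{lem:hedge} and~\ref{lem:graph}(b) give
$\E\sum_tx_t^2/(2\alpha)\le L^\star+\sqrt{2T\ln K}$.
The function $x-x^2/(2\alpha)$ is increasing on $[0,1]$, so $x_t\le1-\frac1{2\alpha}+x_t^2/(2\alpha)$. Sum over $t$ and use $\E[\widehat L]=\E\sum_tx_t$.
\end{proof}

\section{Beyond Bandit Feedback}\label{sec:beyond}

We now drop the assumption that every vertex has a self-loop. Following \citet{ACDK15}, a graph is \emph{observable} if each vertex has an incoming edge. It is \emph{strongly observable} if each vertex is seen by itself or by all other vertices. For these classes a multiplicative gap persists even when $K$ is fixed and $T\to\infty$.

\begin{theorem}\label{thm:obs}
Let $r=2$ if the graphs are required to be strongly observable, and $r=K$ if they are only required to be observable. Put $c=r-(r-1)/K$.
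\begin{enumerate}
\item[(i)] The minimax regret is at least $\frac{c-1}{r+1}T$ and at most $\frac{c-1}{r+1}T+O_K(T^{2/3})$.
\item[(ii)] Some learner guarantees $\E[\widehat L]\le cL^\star+O_K(T^{2/3})$. For $0\le c'<c$, a guarantee $\E[\widehat L]\le c'L^\star+R$ requires $R\ge\frac{c-c'}{r+1}T$.
\end{enumerate}
\end{theorem}

For strongly observable graphs, the ratio is $2-1/K$ and the regret per round is $(1-1/K)/3$. In particular, the constant $1/16$ of \citet{CHK16} for two actions can be raised to $1/6$ and no further. For observable graphs, the ratio is $K-1+1/K$ and the regret per round is $(K-1)^2/(K(K+1))$.

\subsection{Lower bounds}

Choose $v^\star$ uniformly. For each $v$, partition $V$ into $r$ groups: $\{v\}$ and $V\setminus\{v\}$ in the strongly observable case, and singletons in the observable case. Independently for each round and each $v$, make $v$ \emph{public} with probability $1/(r+1)$ and \emph{private} otherwise. A public action is seen by all groups, and a private action by one uniformly chosen group. The resulting graphs are in the required class. The action $v^\star$ has loss $1$ when it is public and $0$ otherwise. Every other action has loss $1$ when it is private and $0$ otherwise.

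Whatever the learner plays, each $v$ is public and seen with probability $1/(r+1)$, and private and seen with the same probability. Hence she sees each of the losses $0$ and $1$ at $v$ with probability $1/(r+1)$, independently over $v$. Her feedback is therefore independent of $v^\star$, and on each round she plays $v^\star$ with probability $1/K$. Thus
\[
\E[\widehat L]=\frac T{r+1}\Bigl(\frac1K+r\Bigl(1-\frac1K\Bigr)\Bigr)=\frac{cT}{r+1},
\qquad \E[L^\star]\le\frac T{r+1}.
\]
This proves both lower bounds in Theorem~\ref{thm:obs}. \qed

\subsection{Upper bounds}

Fix $r$ \emph{witnesses} for each action $v$. In the strongly observable case these are $v$ and one other action, and in the observable case they are all the actions. The number $j_t(v)$ of witnesses that see $v$ on round $t$ lies between $1$ and $r$.

We run exponential weights, with distributions $q_t$, on surrogate losses of the form $f_t(v)=\sum_uf_t(u,v)$. Each term $f_t(u,v)$ will be computable from the past and the feedback of action $u$, and bounded in absolute value by a constant $C=C(K)$. Both $j_t(v)$ and $j_t(v)\ell_t(v)$ are sums of this form. So are affine combinations of these quantities whose coefficients are bounded and known before the round.

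On each round, with probability $T^{-1/3}$, the learner plays a uniform action $u$ and updates with the vector $KT^{1/3}f_t(u,\cdot)$. Otherwise she plays from a distribution $p_t$ determined by $q_t$ and does not update. The update vector has mean $f_t$, and its coordinates have second moments at most $C^2K^2T^{1/3}$. Inequality \eqref{eq:ew} holds for signed vectors with $\eta|z_t(v)|\le1$ if its factor $\eta/2$ is replaced by $\eta$. Taking $\eta=T^{-2/3}/(CK)$, we get for every $v$
\begin{equation}\label{eq:sur}
\E\sum_t\bigl(q_t\cdot f_t-f_t(v)\bigr)\le O_K(T^{2/3}),
\qquad
\E[\widehat L]\le\E\sum_tp_t\cdot\ell_t+T^{2/3}.
\end{equation}
It remains to choose $f_t$ and $p_t$. We omit the index $t$.

For part (i), let $b=\frac{r-1}{2(r+1)}$ and
\[
\tilde\ell(v)=\frac12+\frac{j(v)\,(2\ell(v)-1)}{r+1}.
\]
Then $|\tilde\ell(v)-\ell(v)|=|2\ell(v)-1|\cdot|\frac{j(v)}{r+1}-\frac12|\le b$. Take $p=q$ and $f=\tilde\ell+2bq$. For every $v$,
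\[
q\cdot\ell-\ell(v)\le q\cdot\tilde\ell-\tilde\ell(v)+2b(1-q(v))
=q\cdot f-f(v)+2b(1-\|q\|_2^2).
\]
The last term is at most $2b(1-1/K)=(c-1)/(r+1)$, so \eqref{eq:sur} gives the claim.

For part (ii) we use an approachability argument in the manner of \citet{Bla56}. The function $x\mapsto x/(r-(r-1)x)$ is convex on $[0,1]$. By Jensen's inequality, the numbers $cq(v)/(r-(r-1)q(v))$ therefore sum to at least $1$. Normalizing them gives a distribution $p$ with
\[
p(v)\bigl(r-(r-1)q(v)\bigr)\le cq(v)\qquad\text{for all }v.
\]
Let $X(v)=j(v)\ell(v)$, so that $X(v)/r\le\ell(v)\le X(v)$, and take
\[
f(v)=\frac{c-p(v)}r\,X(v)-\sum_{u\ne v}p(u)X(u).
\]
Since $c\ge1$, we have $p\cdot\ell-c\ell(v)\le-f(v)$. Moreover,
\[
q\cdot f=\frac1r\sum_vX(v)\Bigl(cq(v)-p(v)\bigl(r-(r-1)q(v)\bigr)\Bigr)\ge0.
\]
Hence $p\cdot\ell-c\ell(v)\le q\cdot f-f(v)$, and \eqref{eq:sur} completes the proof. \qed

\section{Additional proofs}\label{sec:proofs}

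\subsection{Proof of Lemma~\ref{lem:hit}}

\begin{proof}
Scenes and types are drawn afresh on each round. So $v^\star$ has expected loss $\mu^\star$ per round, and the learner has conditional expected loss $\mu$ whenever $v_t\ne v^\star$. This gives the bounds on $\E[L^\star]$ and $\E[\widehat L]$.

To bound $\delta$, we may assume that the learner is deterministic and is also told the signature of each action she plays. Her feedback then consists of $\sigma$ and the statuses of the other $K-1$ actions. Suppose that she plays $u\ne v^\star$. Given the scene and the type of $u$, the status $s^\star$ is fixed, and the remaining $K-2$ statuses are i.i.d.\ with law $a$. This law depends only on $\sigma$. Hence, given $\sigma$ alone, these $K-2$ statuses are i.i.d.\ with law $a$ and independent of $s^\star$.

Let $Q$ be the law of the transcript when every round returns a fresh signature $\sigma$ and $K-1$ i.i.d.\ statuses with law $a$. Let $P_v$ be the law of the transcript when plays of $v$ are answered as under $Q$, and all other plays are answered as in the real game with $v^\star=v$. Let $E_v$ be the event that $v$ is ever played. The process $P_v$ agrees with the real game up to the moment when $v$ is first chosen, so $\delta=\frac1K\sum_vP_v(E_v)$. At most $T$ actions are played, so $\delta_0:=\frac1K\sum_vQ(E_v)\le T/K$.

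Given the past, the divergence between the feedback under $P_v$ and under $Q$ is $\kappa$ if $v_t\ne v$, and zero otherwise. By the chain rule, $\KL(P_v\|Q)\le\kappa T$. If $\kappa=0$, then $\delta=\delta_0\le T/K$. In general, data processing and convexity give
\[
\kappa T\ge\KL\bigl(\mathrm{Ber}(\delta)\,\|\,\mathrm{Ber}(\delta_0)\bigr)\ge\delta\ln(K/T)-\ln2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:budget}}

\begin{proof}
Call a round \emph{active} if the total loss of $v^\star$ on the earlier rounds is less than $L$. Replace all losses on inactive rounds by zero, so that $L^\star\le L$. The active rounds form an initial segment, say of length $N$, on which the learner acts as in the original game. Whether round $t$ is active is decided before its scene is drawn. By Lemma~\ref{lem:hit},
\[
\E[\widehat L]\ge\mu\sum_t\Pr[t\le N,\ v_t\ne v^\star]\ge\mu\bigl(\E[N]-T^2/K\bigr).
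\]
The expectation $\E[N]$ is nonincreasing in $\mu^\star$, so it suffices to bound it when $\mu^\star=L/T$. The total loss $X$ of $v^\star$ in the original game is then binomial, with mean $L$ and variance at most $L$. By Wald's identity,
\[
\frac LT\,\E[N]=\E[\min\{X,L\}]=L-\frac12\E|X-L|\ge L-\frac{\sqrt L}2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}

\begin{proof}
Set
\[
x=\frac1{h^2},\qquad\gamma=2\lambda,\qquad g=\ln\frac{ex}\gamma,\qquad\omega=\frac\lambda{1+2xg}.
\]
For $h\ge6$ we have $\gamma\le x\le1/2$ and $h-2\ln h\le g\le h$.

Every scene other than the idle one has a bad part of some mass $z\le x$ and a good clique of mass $1-z$. To join the two, give each type an additional independent uniform coordinate in $\mathbb R/\mathbb Z$. For a bad type $y$ and a good type $y'$, let $\Delta\in[0,1)$ be the coordinate of $y'$ minus that of $y$. Put
\[
y\to y'\ \text{ if }\ \Delta<\frac{1-2x}{1-z},\qquad\qquad y'\to y\ \text{ if }\ \Delta\ge1-2x.
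\]
At least one of these edges is present. Each bad type sees good mass $1-2x$, whatever the value of $z$. Each good type sees bad mass $2xz$. The scenes are as follows.
\begin{itemize}
\item With weight $\omega/x$: the bad part is a chain of length $x$, and $\star$ is bad with probability $x$.
\item For $m\in[\gamma,x]$, with weight $\frac\omega m(\frac1m-\frac1x)\,\nu_x(dm)$: the bad part is a clique of mass $m$, and $\star$ is bad with probability $2xm$.
\end{itemize}
By \eqref{eq:nu}, the total weight is at most $\omega/x+\omega(2/\gamma-1/x)=\omega/\lambda\le1$. The idle scene receives the rest. In each scene, every two types other than $\star$ are joined.

We verify \eqref{eq:thin}. A good type has signature $(0;1-z,2xz)$, with $z=0$ in the idle scene, so we need $2xz\le q\le z$. The probability that $\star$ is bad is $z$ in the chain scene and $2xz$ in the others. Both values lie in the required interval, and so does any average of them.

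Bad types have signatures $(1;1-2x,m)$, so we need $m\le q\le2x$. These signatures occur with measure
\[
\frac\omega x\,\nu_x(dm)+\omega\Bigl(\frac1m-\frac1x\Bigr)\nu_x(dm)=\frac\omega m\,\nu_x(dm).
\]
The part on which $\star$ is bad is obtained by multiplying the two summands by $x$ and $2xm$ respectively. It equals $\omega(1+2(x-m))\,\nu_x(dm)$. Hence $q=m(1+2(x-m))$, which lies in $[m,2x]$ because $m\le x\le1/2$. So Lemma~\ref{lem:thin} applies.

Finally, \eqref{eq:nu} gives $\mu=\omega g$ and
\[
\mu^\star=\omega+2x\omega\int\Bigl(\frac1m-\frac1x\Bigr)\nu_x(dm)\le\omega(1+2xg)=\lambda.
\]
Since $xg^2\le1$, we get $\mu\ge\lambda g(1-2xg)\ge\lambda(g-2)\ge\lambda(h-2\ln h-2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:zero}}

\begin{proof}
Let $m=\min\{\frac1{2k},\frac14\sqrt{\ln K/(kT)}\}$. Each scene has $k$ small cliques of mass $m$ and a large good clique of mass $1-km$. For $\alpha\ge2$ there are no other edges, so the scene is undirected. For $\alpha=1$, the small clique also sees the large one. The type $\star$ is always good and belongs to one of the cliques.

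With probability $1/2$, the small cliques are bad and $\star$ is in the large clique. Otherwise the small cliques are good, and $\star$ is in each of them with probability $2m$ and in the large clique with the remaining probability. Thus $L^\star=0$ and $\mu=km/2$.

By convexity, conditioning on more than $\sigma$ can only increase the expected divergence that defines $\kappa$. We also condition on whether $y$ is in the large clique. If it is, then it sees $\star$ with probability $\frac12+\frac12(1-2km)=1-km$, and the divergence is zero.

If $y$ is in a small clique, the status of any type is determined by $\ell(y)$ and by whether that type is in the clique of $y$. A random type is in this clique with probability $m$. The type $\star$ is in it with probability $0$ or $2m$, according to $\ell(y)$. In both cases the divergence is at most the $\chi^2$-divergence $m/(1-m)\le2m$. Therefore
\[
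\kappa\le2km^2\le\frac{\ln K}{8T}.
\]
Since $K\ge16T^2$, we have $\ln(K/T)\ge\max\{\frac12\ln K,\,4\ln2\}$. Lemma~\ref{lem:hit} now gives $\delta\le1/2$ and $\E[\widehat L]\ge kmT/4$, which is the stated bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:graph}}

\begin{proof}
We omit the index $t$.

(a) Give each $u\in S$ an independent exponential clock of rate $p(u)$. The vertices whose clocks ring before those of all their other neighbors in $S$ form an independent set. A vertex $u$ belongs to this set with probability $p(u)/m(u)$, so these probabilities sum to at most $\alpha$.

(b) Restrict the graph to $U$ and add the reverse of every edge. Let $\bar m(u)$ be the weight of the neighborhood of $u$ in the resulting undirected graph. By (a) and the Cauchy--Schwarz inequality, $\sum_{u\in U}p(u)\bar m(u)\ge p(U)^2/\alpha$. Each edge of the new graph is an original edge or the reverse of one, so $\sum_{u\in U}p(u)\bar m(u)\le2\sum_{u\in U}p(u)m(u)$.

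(c) The claim holds for $\phi=1$ because $p(S)\le1$. For $\phi(m)=(b-m)_+$, let $U=\{u\in S:m(u)<b\}$ and $y=p(U)\le1$. By (b),
\[
\langle\phi\rangle\le by-\frac{y^2}{2\alpha}=\alpha\int_0^{y/\alpha}(b-m)\,dm\le\alpha\int_0^{1/\alpha}(b-m)_+\,dm.
\]
A general $\phi$ is the uniform limit of its piecewise linear interpolants, and each of these is a nonnegative combination of functions of the two kinds above.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}
The loss never exceeds $T$, so the undirected upper bound follows from Theorem~\ref{thm:und}(i).

For directed graphs, let $\gamma=\max\{L/T,\sqrt{\ln K/(\alpha T)}\}$. If $\gamma>1/\alpha$, then $\sqrt{\alpha T\ln K}>T$ and there is nothing to prove. Otherwise, use the function $\psi$ of \eqref{eq:psi} with $\eta=\gamma/2$. Since $\psi\le2/\gamma$, we have $\frac\eta2m\psi^2\le\frac12m\psi$. Lemma~\ref{lem:hedge} and \eqref{eq:psi} give
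\[
\E[\widehat L]\le2\Lambda L+\frac{4\ln K}\gamma+\frac{\alpha\gamma T}3
=O\Bigl(\alpha L\ln\frac{eT}{\alpha L}+\sqrt{\alpha T\ln K}\Bigr).
\]

For the lower bounds, Lemma~\ref{lem:zero} and monotonicity in $L$ give $\Omega(\min\{T,\sqrt{\alpha T\ln K}\})$ in both models. It remains to obtain the terms containing $L$, for $L\ge1$.

Apply Lemma~\ref{lem:budget} with horizon $\alpha L\le T$. Its factor $1-\frac1{2\sqrt L}-\frac{\alpha L}K$ is at least $1/4$. The mixture of Lemma~\ref{lem:undmix} has $\mu^\star=\mu/\alpha\le1/\alpha$, and it gives $\Mund(K,T,L)\ge\alpha L/20$. The mixture of circles from the proof of Theorem~\ref{thm:regret} gives $\Mdir(K,T,L)\ge\alpha L/4$ for every $\alpha\ge1$. This suffices when $h=\ln(T/(\alpha L))<6$. When $h\ge6$, Theorem~\ref{thm:dir} applies with $\beta\ge1/4$ and gives $\Mdir(K,T,L)=\Omega(\alpha Lh)$.
\end{proof}

\end{document}
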